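# Filling a Hole in a Low Rank Tensor via Triple Nonconvex Nonsmooth Rank Minimization: The Exact Threshold for False Stationary Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Triple nonconvex nonsmooth rank (TNNR) minimization replaces the tensor nuclear norm (TNN) by three nested concave functions. Its algorithm is known to approach stationary points, but these need not be related to the true tensor. We ask how large a hole can be cut from a tensor before a false stationary point appears. We give the exact worst-case threshold for every choice of the three functions. It is an explicit two-variable infimum, independent of the rank, the dimensions, the shape of the hole and the outermost function. For Gaussian low rank tensors with a square hole, the power penalty used in practice has no false stationary point until the hole covers about 91.2% of each side. It has a false local minimizer beyond that size, while the limit for TNN is 50%. Below the threshold, the smoothed TNNR algorithm recovers the tensor to any prescribed accuracy from every initial point. We also prove that, up to the TNN threshold, the true tensor minimizes all double weighted penalties simultaneously.

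## I. Introduction

Low rank tensor completion is widely used to restore images and videos. In the framework of the tensor singular value decomposition (t-SVD) [2], the standard convex model minimizes TNN, which recovers incoherent tensors from random samples [3]. Since TNN penalizes all singular values equally, many nonconvex substitutes have been proposed, such as the partial sum of TNN (PSTNN) [4].

Building on the matrix model of [5], Yu [1] collected these substitutes in one double weighted family. He generated its weights from a triple nested concave penalty and proved that an inertial reweighted algorithm approaches stationary points. One experiment in [1] removes a rectangle from an image, and TNNR fills it better than TNN does. This raises a question: *for which holes is the true tensor the only stationary point, and what does each of the three concave layers contribute?*

Existing theory leaves this open for three reasons.

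First, the sharp results for a missing block concern the convex model. Capponi and Stojnic [6], [7] found the phase transition of the matrix nuclear norm for random singular subspaces. At low rank, it occurs when a square hole covers half of each side.

Second, the closest nonconvex result is local. Liu, Liu, Yuan and Wang [8] treat arbitrary masks through a relative condition number $\gamma$. They prove nuclear norm recovery for $\gamma>3/4$. For $\gamma>1/2$, they show that the truth is a local minimizer of a factorized Schatten-$2/3$ model. Other stationary points are not excluded.

Third, the general tools do not apply. Transferring guarantees from convex to concave penalties [9], [10] requires a null space property, which fails because a hole supports rank one tensors. Landscape results such as [11] require random sampling.

When the hole leaves enough rows and columns intact, it can also be filled by a Schur complement formula designed for that pattern [12]. Our subject is the behavior of the general-purpose penalties and their algorithm. The contributions are as follows.

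1. For every nested concave penalty, we find the exact threshold for false stationary points. For power penalties, it is also exact for the synthetic data model of [1]. For a missing matrix block and the Schatten-$2/3$ penalty, it excludes all false stationary points when $\gamma>1/5$.
2. We prove that, up to the TNN threshold, the truth minimizes every double weighted penalty with fixed weights.
3. We turn the stationarity guarantee of [1] into a recovery guarantee from arbitrary initial points.

Section II fixes notation. Section III states the main results, and Section IV evaluates them on examples. The proofs are in the appendices.

## II. Notations and Preliminaries

### A. Notations

We write $[n]=\{1,\dots,n\}$. The Frobenius and spectral norms are $\|\cdot\|$ and $\|\cdot\|_2$, and $\mathrm{Id}$ is the identity matrix. Singular values $\sigma_i(\cdot)$ are in nonincreasing order, and $S_p(A)=\sum_i\sigma_i(A)^p$.

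A point is *stationary* for a function if $0$ belongs to its limiting subdifferential $\partial$ there [13]. In particular, local minimizers are stationary.

### B. T-product and singular values

For $\mathcal X\in\mathbb R^{n_1\times n_2\times n_3}$, let $\bar X^{(k)}$ be the $k$-th frontal slice of its discrete Fourier transform along the third mode. Put $\sigma_i^k=\sigma_i(\bar X^{(k)})$. A family of slices comes from a real tensor exactly when it is conjugate symmetric. The t-product $\mathcal A*\mathcal B$ has Fourier slices $\bar A^{(k)}\bar B^{(k)}$.

**Lemma II.1** ([14], [15]). *Let $0<p\le1$.*

1. *Deleting rows or columns, or multiplying by an orthogonal projection, increases no singular value.*
2. *If $\operatorname{rank}(A-B)\le1$, then $\sigma_{i+1}(A)\le\sigma_i(B)$.*
3. *(Mirsky) $\sum_i|\sigma_i(A)-\sigma_i(B)|\le S_1(A-B)$.*
4. *(Rotfel'd) $S_p(A+B)\le S_p(A)+S_p(B)$.*
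5. *If $A$ is block triangular with square diagonal blocks $A_{ii}$, then $S_p(A)\ge\sum_iS_p(A_{ii})$.*

Item 5 follows from Weyl's inequality $\sum_i|\lambda_i|^p\le\sum_i\sigma_i^p$ after each $A_{ii}$ is diagonalized by its SVD.

## III. TNNR Minimization with a Hole

### A. Problem Formulation

The double weighted function and the TNNR penalty of [1] are

$$\|\mathcal X\|_{\rho_\alpha^\beta}=\sum_{k}\sum_i\alpha_k\beta_i^k\rho(\sigma_i^k),\qquad R(\mathcal X)=\sum_{k}\rho_2\Big(\sum_i\phi(\sigma_i^k)\Big),\quad\phi=\rho_1\circ\rho .$$

**Assumption III.1.** The functions $\phi$ and $\rho_2$ are continuous and concave on $[0,\infty)$ and vanish at $0$. They have continuous positive derivatives on $(0,\infty)$.

An infinite slope at $0$ is allowed. The experiments in [1] use $\rho=\rho_1=\rho_2=x^{2/3}$, so that $\phi(x)=x^{4/9}$.

Let $\mathcal M$ be observed on $\Omega$, and let $P_\Omega$ keep the entries in $\Omega$ and set the others to zero. We study

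$$\min_{\mathcal X}\ R(\mathcal X)\quad\text{s.t.}\quad P_\Omega(\mathcal X-\mathcal M)=0. \tag{1}$$

Stationarity for (1) refers to the restriction of $R$ to the feasible set. A stationary point other than $\mathcal M$ is called *false*.

The *hole* is $\Omega^c$. We fix row and column sets $I,J$ with $\Omega^c\subseteq I\times J\times[n_3]$. Inside this box, the hole may have any shape and may change from frame to frame.

**Definition III.1 (Hole index).** Let $\bar M^{(k)}=U_k\Sigma_kV_k^*$ be a compact SVD. Put $a_k=\|U_k(I,:)\|_2^2$ and $b_k=\|V_k(J,:)\|_2^2$, with $a_k=b_k=0$ for a zero slice. The hole index is

$$\chi=\max_k\sqrt{\frac{a_kb_k}{(1-a_k)(1-b_k)}},$$

with $\chi=\infty$ if some $a_k$ or $b_k$ equals $1$.

For a nonzero constant image with a square hole covering a fraction $\kappa$ of each side, $\chi=\kappa/(1-\kappa)$.

### B. The Threshold for False Stationary Points

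Define

$$\boxed{\ \chi_\phi=\inf_{s,t>0}\ \frac{(s+t)^2\,\phi'(s)\,\phi'(t)}{\big(s\phi'(s)-t\phi'(t)\big)^2}\ } \tag{2}$$

where a quotient with zero denominator is $+\infty$.

**Theorem III.1.** *Let Assumption III.1 hold.*

*(i) Suppose $\chi<\chi_\phi$. For every nonzero $\mathcal Z$ supported in the hole, $\tau\mapsto R(\mathcal M+\tau\mathcal Z)$ is strictly increasing on $[0,\infty)$. Moreover, $\mathcal M$ is the only stationary point of (1).*

*(ii) Suppose the hole is nonempty, $I\ne[n_1]$ and $J\ne[n_2]$. For every $\xi>\chi_\phi$, there is a tensor $\mathcal M$ with rank one Fourier slices and $\chi=\xi$ for which (1) has a false stationary point. If $x\phi'(x)$ is nondecreasing, this point can be chosen to be a local minimizer.*

**Remark III.1.** The two inner layers enter only through their composition. The outer layer, which generates the slice weights $\alpha_k$, has no effect on this threshold.

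### C. Fixed Weights

Penalties such as PSTNN are not of the form $R$, and some choices of $\phi$ have $\chi_\phi=0$. For global minimization, one condition covers all of them. Note that $\chi\le1$ means $a_k,b_k<1$ and $a_k+b_k\le1$ for every $k$.

**Theorem III.2.** *If $\chi\le1$, then every feasible $\mathcal X$ satisfies*

$$\sum_i\min\{\sigma_i(\bar X^{(k)}),t\}\ \ge\ \sum_i\min\{\sigma_i(\bar M^{(k)}),t\}\qquad(k\in[n_3],\ t>0). \tag{3}$$

*Consequently, $\mathcal M$ solves (1) under Assumption III.1. It also minimizes $\|\cdot\|_{\rho_\alpha^\beta}$ over the feasible set for all $\alpha_k\ge0$, all $0\le\beta_1^k\le\beta_2^k\le\cdots$, and every concave nondecreasing $\rho$ with $\rho(0)=0$. The constant $1$ cannot be increased.*

### D. Convergence Analysis

The convergence theory of [1] requires $\rho'$ to be Lipschitz, which $x^{2/3}$ does not satisfy. We therefore use $\rho_\epsilon(x)=(x+\epsilon)^{2/3}-\epsilon^{2/3}$ in all three layers and call the resulting penalty $R_\epsilon$. With noise $\mathcal W$, the objective is

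$$F(\mathcal X)=\lambda R_\epsilon(\mathcal X)+\|P_\Omega(\mathcal X-\mathcal M-\mathcal W)\|^2 .$$

This function satisfies Assumptions III.1–III.3 of [1]. Suppose the inertial and step parameters satisfy [1, Assumption III.4]. Then [1, Theorem III.2] states that the iterates of the TNNR algorithm are bounded and that their accumulation points are stationary for $F$.

Write $\chi_p$ for the value of (2) when $\phi(x)=x^p$.

**Theorem III.3.** *Fix $\mathcal M$ and $\Omega$ with $\chi<\chi_{4/9}\approx10.42$, and let $\delta>0$. There is $\epsilon_0>0$ such that, whenever*

$$0<\epsilon\le\epsilon_0,\qquad 0<\lambda\le\epsilon^3,\qquad\|\mathcal W\|\le\epsilon^2,$$

*every stationary point of $F$ lies within distance $\delta$ of $\mathcal M$. Hence so does every accumulation point of the TNNR algorithm, from any initial point.*

## IV. Examples

### A. Penalty Functions

For $\phi(x)=x^p$, the substitution $t/s=e^{2u}$ turns (2) into

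$$\chi_p=\inf_{u>0}\frac{\cosh^2u}{\sinh^2(pu)} .$$

Thus $\chi_1=1$. With $S=\sinh v$, we have

$$\frac{\cosh3v}{\sinh2v}=\frac{1+4S^2}{2S},\qquad\frac{\cosh2v}{\sinh v}=\frac{1+2S^2}{S}.$$

These give $\chi_{2/3}=4$ and $\chi_{1/2}=8$. For $p=4/9$, the minimum is at the root $u\approx1.289$ of $\tanh u\,\tanh pu=p$.

If $\phi'(0)<\infty$, letting $s\to0$ and then $t\to0$ in (2) gives $\chi_\phi\le1$. Hence no Lipschitz penalty improves on TNN at all scales of the data. Accordingly, $\epsilon_0$ in Theorem III.3 depends on $\mathcal M$.

For $\log(1+x)$ and $x/(1+x)$, the quotient in (2) equals $(s+t)^2/(s-t)^2$ multiplied by $(1+s)(1+t)$ and by $(1+s)^2(1+t)^2/(1-st)^2$, respectively. Both thresholds are therefore $1$. For $1-e^{-x}$, the quotient tends to $0$ as $t\to\infty$.

**Table I. Exact thresholds.**

| $\phi(x)$ | $\chi_\phi$ | Side fraction $\chi_\phi/(1+\chi_\phi)$ |
|---|---|---|
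| $1-e^{-x}$ | $0$ | $0$ |
| $x$ (TNN), $\log(1+x)$, $x/(1+x)$ | $1$ | $1/2$ |
| $x^{2/3}$ (one layer) | $4$ | $4/5$ |
| $x^{1/2}$ | $8$ | $8/9$ |
| $x^{4/9}$ (TNNR as used in [1]) | $\approx10.42$ | $\approx0.912$ |

### B. Synthetic Data

For power penalties, the worst-case threshold is also the typical one in the random model of [1].

**Theorem IV.1.** *Let $\mathcal M=\mathcal A*\mathcal B$, where $\mathcal A\in\mathbb R^{n\times r\times n_3}$ and $\mathcal B\in\mathbb R^{r\times n\times n_3}$ have independent standard Gaussian entries. Let the hole be a deterministic box $I\times J\times[n_3]$. Fix $r$ and $n_3$, and let $n\to\infty$ with $|I|/n,|J|/n\to\kappa\in(0,1)$. Take $\phi(x)=x^p$ with $0<p\le1$, and any $\rho_2$ as in Assumption III.1. With probability tending to one:*

*(i) if $\kappa<\chi_p/(1+\chi_p)$, then $\mathcal M$ is the only stationary point of (1);*

*(ii) if $\kappa>\chi_p/(1+\chi_p)$, then (1) has a false local minimizer.*

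The critical square hole covers 25% of the area for TNN and about 83% for TNNR.

## V. Conclusion

We determined the exact hole index at which a nested concave penalty can acquire false stationary points. One layer of $x^{2/3}$ raises it from $1$ to $4$, the second raises it to about $10.42$, and the third leaves it unchanged. Below this value, the smoothed TNNR algorithm needs no special initialization. The results require some rows and columns to be fully observed, and Theorem III.3 gives no explicit bound on $\epsilon_0$ or on the number of iterations.

## Appendix A. Proof of Theorem III.1

Put $\psi(x)=x\phi'(x)$ and $\psi(0)=0$. Concavity gives $0\le\psi\le\phi$, so $\psi$ is continuous. For a complex matrix $X$, let

$$\Phi(X)=\sum_i\phi(\sigma_i(X)),\qquad\Psi(X)=\psi\big((XX^*)^{1/2}\big).$$

We begin with three lemmas.

**Lemma A.1.** *Let $X=\sum_i\nu_i\mathbf l_i\mathbf r_i^*$ be a compact SVD. For every square matrix $A$ of matching size,*

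$$\frac{d}{d\tau}\Phi(X+\tau AX)\Big|_{\tau=0}=\operatorname{Re}\operatorname{tr}\big(A\Psi(X)\big)=\sum_i\phi'(\nu_i)\operatorname{Re}(\mathbf l_i^*AX\mathbf r_i). \tag{4}$$

**Proof.** Let $B$ have columns $\nu_i\mathbf l_i$. For small $\tau$, the squared nonzero singular values of $X+\tau AX$ are the eigenvalues of the positive definite matrix

$$G(\tau)=B^*(\mathrm{Id}+\tau A)^*(\mathrm{Id}+\tau A)B .$$

With $g(x)=\phi(\sqrt x)$, the derivative is $\operatorname{tr}\big(g'(G(0))G'(0)\big)=\sum_i\psi(\nu_i)\operatorname{Re}(\mathbf l_i^*A\mathbf l_i)$. This equals both expressions in (4). ∎

The next lemma isolates one rank one term of the error. Its dual vectors are those of Wedderburn's rank reduction formula [16].

**Lemma A.2.** *Let $M=U\Sigma V^*$ be a compact SVD with $\|U(I,:)\|_2^2\le a<1$ and $\|V(J,:)\|_2^2\le b<1$. Let $Z\neq0$ be supported in $I\times J$, let $\zeta\mathbf y\mathbf v^*$ be one term of a compact SVD of $Z$, and put $X=M+Z$.*

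*There are finitely many real numbers $y_i,v_i$ and $\nu_i>0$, independent of $\phi$, such that, with $\mu_i=\zeta y_iv_i/\nu_i$,*

$$\sum_iy_i^2=\sum_iv_i^2=\sum_i\mu_i=1,\qquad\sum_i\frac{\zeta^2v_i^2}{\nu_i^2}\le\frac1{1-a},\qquad\sum_i\frac{\zeta^2y_i^2}{\nu_i^2}\le\frac1{1-b}, \tag{5}$$

$$\frac{d}{d\tau}\Phi(X+\tau\zeta\mathbf y\mathbf v^*)\Big|_{\tau=0}=\sum_i\mu_i\psi(\nu_i). \tag{6}$$

*Moreover, with $M'=X-\zeta\mathbf y\mathbf v^*$,*

$$\operatorname{dist}(\mathbf y,\operatorname{range}M')\ge\sqrt{1-a},\qquad\operatorname{dist}(\mathbf v,\operatorname{range}M'^*)\ge\sqrt{1-b}. \tag{7}$$

**Proof.** Let $Y$ contain the left singular vectors of $Z$. They are supported in $I$, so $\|U^*Y\|_2\le\sqrt a$. Hence

$$\|U\mathbf c+Y\mathbf d\|^2\ge\|\mathbf c\|^2+\|\mathbf d\|^2-2\sqrt a\,\|\mathbf c\|\|\mathbf d\|\ge(1-a)\|\mathbf d\|^2 .$$

Thus $[U,Y]$ has full column rank. The same argument applies to the right singular vectors. It follows that $\operatorname{range}X=\operatorname{range}[U,Y]$ and that (7) holds.

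On $\operatorname{range}X$, consider the functional that returns the coefficient of $\mathbf y$ in the basis $[U,Y]$. It is represented by a vector $\mathbf w\in\operatorname{range}X$ with

$$\|\mathbf w\|^2\le\frac1{1-a},\qquad\mathbf w^*\mathbf y=1,\qquad X^*\mathbf w=\zeta\mathbf v .$$

Likewise, there is $\mathbf x\in\operatorname{range}X^*$ with $\|\mathbf x\|^2\le1/(1-b)$ and $X\mathbf x=\zeta\mathbf y$.

Take a compact SVD $X=\sum_i\nu_i\mathbf l_i\mathbf r_i^*$, and put $\hat y_i=\mathbf l_i^*\mathbf y$ and $\hat v_i=\mathbf r_i^*\mathbf v$. Both coordinate vectors have unit norm. The coordinates of $\mathbf w$ are $\zeta\hat v_i/\nu_i$, and those of $\mathbf x$ are $\zeta\hat y_i/\nu_i$.

List the real and imaginary parts of $\hat y_i,\hat v_i$ as separate real coordinates, repeating each $\nu_i$ twice. This gives (5), where $\sum_i\mu_i=\operatorname{Re}\mathbf w^*\mathbf y$. Finally, (6) is (4) with $A=\mathbf y\mathbf w^*$, for which $AX=\zeta\mathbf y\mathbf v^*$. ∎

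**Lemma A.3.** *Suppose (5) holds and $\sqrt{ab/((1-a)(1-b))}\le\eta^2\chi_\phi$, where $\chi_\phi>0$ and $0\le\eta<1$. Then*

$$\sum_i\mu_i\psi(\nu_i)\ \ge\ (1-\eta)\,\frac{\sum_i|\mu_i|\psi(\nu_i)}{\sum_i|\mu_i|}\ >\ 0 .$$

**Proof.** Apply Lagrange's identity to the pair $(y_i),(\zeta v_i/\nu_i)$ and to the pair $(\zeta y_i/\nu_i),(v_i)$. Each pair has inner product $1$, so (5) gives

$$\zeta^2\sum_{i<j}\Big(\frac{y_iv_j}{\nu_j}-\frac{y_jv_i}{\nu_i}\Big)^2\le\frac a{1-a},\qquad\zeta^2\sum_{i<j}\Big(\frac{y_iv_j}{\nu_i}-\frac{y_jv_i}{\nu_j}\Big)^2\le\frac b{1-b}. \tag{8}$$

Let $\sum'$ run over the pairs with $\mu_i>0>\mu_j$. For such a pair, $y_iv_j$ and $y_jv_i$ have opposite signs. Call their absolute values $A$ and $B$. The product of the absolute values of the two brackets in (8) is

$$\Big(\frac A{\nu_j}+\frac B{\nu_i}\Big)\Big(\frac A{\nu_i}+\frac B{\nu_j}\Big)\ge AB\Big(\frac1{\nu_i}+\frac1{\nu_j}\Big)^2=\frac{|\mu_i\mu_j|}{\zeta^2}\,\frac{(\nu_i+\nu_j)^2}{\nu_i\nu_j}.$$

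Write $\psi_i=\psi(\nu_i)$. The Cauchy–Schwarz inequality, (8) and the definition (2) yield

$$\eta^2\chi_\phi\ \ge\ {\sum}'|\mu_i\mu_j|\frac{(\nu_i+\nu_j)^2}{\nu_i\nu_j}\ \ge\ \chi_\phi{\sum}'|\mu_i\mu_j|\frac{(\psi_j-\psi_i)^2}{\psi_i\psi_j}.$$

Let $m_\pm=\sum_{\pm\mu_i>0}|\mu_i|$ and $T_\pm=\sum_{\pm\mu_i>0}|\mu_i|\psi_i$. A second use of Cauchy–Schwarz gives

$$m_+T_--m_-T_+={\sum}'|\mu_i\mu_j|(\psi_j-\psi_i)\le\eta\sqrt{T_+T_-}\le\frac\eta2(T_++T_-).$$

Since $m_+-m_-=1$, the left side equals

$$\tfrac12\big[(T_++T_-)-(m_++m_-)(T_+-T_-)\big].$$

Rearranging proves the lemma. ∎

**Proof of Theorem III.1(i).** Let $Q$ be the coordinate projection onto the rows outside $I$. With $\dagger$ denoting the pseudoinverse, define

$$\bar P^{(k)}=\mathrm{Id}-\bar M^{(k)}\big(Q\bar M^{(k)}\big)^\dagger Q .$$

These slices are conjugate symmetric, so they define a real tensor $\mathcal P$. Since $a_k<1$, the matrices $Q\bar M^{(k)}$ and $\bar M^{(k)}$ have the same kernel. Therefore

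$$\mathcal P*\mathcal M=0,\qquad\mathcal P*\mathcal Z=\mathcal Z\quad\text{for every }\mathcal Z\text{ supported in the hole}. \tag{9}$$

For any tensor $\mathcal X$, Lemma A.1 gives

$$D(\mathcal X):=\frac d{d\tau}R(\mathcal X+\tau\mathcal P*\mathcal X)\Big|_{\tau=0}=\sum_{k:\,\bar X^{(k)}\ne0}\rho_2'\big(\Phi(\bar X^{(k)})\big)\operatorname{Re}\operatorname{tr}\big(\bar P^{(k)}\Psi(\bar X^{(k)})\big). \tag{10}$$

Since $\psi\le\phi$ and $x\rho_2'(x)\le\rho_2(x)$, the $k$-th term has absolute value at most $\|\bar P^{(k)}\|_2\,\rho_2(\Phi(\bar X^{(k)}))$. Hence $D$ is continuous, also where a slice vanishes.

Let $\mathcal X=\mathcal M+\mathcal Z$ be feasible with $\mathcal Z\ne0$. By (9), $\bar P^{(k)}\bar X^{(k)}=\bar Z^{(k)}$, and this matrix is supported in $I\times J$. The last expression in (4) is linear in $AX$. The real part of the $k$-th trace in (10) is therefore the sum of the quantities (6) over the SVD terms of $\bar Z^{(k)}$. Each of them is positive by Lemma A.3 with $\eta^2=\chi/\chi_\phi$. Thus

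$$D(\mathcal M+\mathcal Z)>0. \tag{11}$$

For $\tau>0$ we have $\tau\frac d{d\tau}R(\mathcal M+\tau\mathcal Z)=D(\mathcal M+\tau\mathcal Z)$. So $R$ increases strictly along every feasible ray from $\mathcal M$.

Finally, let $\mathcal G$ be a Fréchet subgradient of the restricted function at a feasible $\mathcal X$. The derivative (10) is two-sided, so

$$\langle\mathcal G,\mathcal P*\mathcal X\rangle=D(\mathcal X). \tag{12}$$

By continuity of $D$, (12) extends to limiting subgradients. By (11), $\mathcal G=0$ forces $\mathcal X=\mathcal M$. ∎

**Proof of Theorem III.1(ii).** Consider

$$N(x)=\begin{pmatrix}1&\sqrt\xi\\ \sqrt\xi&x\end{pmatrix},\qquad x\in\mathbb C.$$

For $e\ge0$, put $f=1+\xi/(1+e)$ and $x(e)=f-e-1$. The matrix $N(x(e))$ has trace $f-e$ and determinant $-ef$, so its singular values are $e$ and $f$. As $e$ increases, $x(e)$ decreases from $\xi$ to $-\infty$ with nonzero derivative, and $f/e$ decreases from $\infty$ to $0$.

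Since $\xi>\chi_\phi$, there are $s,t>0$ such that $\omega_0=\psi(s)/\psi(t)<1$ and

$$\frac{\omega_0}{(1-\omega_0)^2}<\frac{\xi st}{(s+t)^2}.$$

Choose $e_0,\theta>0$ with $(\theta e_0,\theta f(e_0))=(s,t)$. Put $H(x)=\Phi(\theta N(x))$ and $h(e)=H(x(e))=\phi(\theta e)+\phi(\theta f)$. Direct computation gives

$$eh'(e)=\psi(\theta e)-\omega\psi(\theta f),\qquad\omega=\frac{e(f-1)}{(1+e)f}\in(0,1),\qquad\frac\omega{(1-\omega)^2}=\frac{\xi ef}{(e+f)^2}.$$

At $e_0$ we therefore have $\omega>\omega_0$, and so $h'(e_0)<0$. On the other hand, $h(e)>h(0)$ for $e>1+\xi$, so $h'$ is positive somewhere. Hence $h'(e_*)=0$ for some $e_*>0$.

The function $H$ is continuously differentiable near $x_*=x(e_*)$, because $N(x_*)$ is invertible. It is also invariant under complex conjugation of $x$. Its gradient on $\mathbb C\cong\mathbb R^2$ therefore vanishes at $x_*$.

Pick $(i_1,j_1,k_1)$ in the hole, $i_0\notin I$ and $j_0\notin J$. Let $\mathcal M$ equal $\theta N(\xi)$ on rows $i_0,i_1$ and columns $j_0,j_1$ of frame $k_1$, and zero elsewhere. Every Fourier slice is a unimodular multiple of this rank one frame. Thus $a_k=b_k=\xi/(1+\xi)$ and $\chi=\xi$.

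For feasible $\mathcal X$, the corresponding $2\times2$ submatrix of $\bar X^{(k)}$ is a unimodular multiple of $\theta N(x_k)$, where $x_k$ depends linearly on $\mathcal X$. Lemma II.1(1) gives

$$R(\mathcal X)\ge\sum_k\rho_2(H(x_k)). \tag{13}$$

Equality holds at the tensor $\mathcal X_*$ obtained from $\mathcal M$ by changing entry $(i_1,j_1,k_1)$ to $\theta x_*$. The right side of (13) has zero gradient there. Hence $0$ is a Fréchet subgradient at $\mathcal X_*\ne\mathcal M$.

Now suppose $\psi$ is nondecreasing. Then $\phi$ is unbounded, so $h(e)\to\infty$, and we may take $e_*>e_0$ to be a local minimizer of $h$. Also, $\phi(dz)+\phi(d/z)$ is nondecreasing in $z\ge1$ for every $d>0$. Thus, among $2\times2$ matrices with a given absolute determinant, $\Phi$ is nondecreasing in the Frobenius norm. Since $|\xi-z|\ge|\xi-|z||$, it follows that

$$H(\xi-z)\ge H(\xi-|z|)\qquad(z\in\mathbb C). \tag{14}$$

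So $x_*$ is a local minimizer of $H$ on $\mathbb C$. By (13), $\mathcal X_*$ is a local minimizer of (1). ∎

**Remark A.1.** False local minimizers can occur while $\mathcal M$ is still globally optimal. Take $\phi(x)=\sqrt x$, $\xi=9>\chi_{1/2}$ and $\theta=1$. For $0<e\le10$,

$$\sqrt{10}-\sqrt f=\frac{9e}{(1+e)(\sqrt{10}+\sqrt f)}\le\frac{4.5\sqrt e}{\sqrt{10}+\sqrt{20/11}}<\sqrt e .$$

Hence $h(e)>h(0)$ for all $e>0$, and (13) and (14) show that $\mathcal M$ solves (1).

## Appendix B. Proof of Theorem III.2

Fix a slice, and rescale so that $t=1$. After taking adjoints if necessary, we may assume $a_k\le b_k$. Choose $s,c>0$ with $s^2=\min\{1/2,1-b_k\}$ and $c^2=1-s^2$. Then $c^2\ge1/2$, and Lemma A.2 applies with $a=s^2$ and $b=c^2$.

Add the SVD terms of $\bar X^{(k)}-\bar M^{(k)}$ to $\bar M^{(k)}$ one at a time. It suffices to show that a single step, from $M'$ to $X=M'+\zeta\mathbf y\mathbf v^*$, does not decrease $\sum_i\min\{\sigma_i,1\}$. Lemma A.2 applies to this step for every value of $\zeta>0$.

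*Case 1: $\zeta\le1/2$.* Put $z_i=\nu_i/\zeta$ and $q=cs$. By (5),

$$\sum_iy_i^2\Big(c^2+\frac{s^4}{z_i^2}\Big)\le1,\qquad\sum_iv_i^2\Big(s^2+\frac{c^4}{z_i^2}\Big)\le1 .$$

By Cauchy–Schwarz and $c^6+s^6=1-3q^2$,

$$\sum_i|\mu_i|W(z_i)\le1,\qquad W(z)=\sqrt{1+q^2(z^2-3)+q^4/z^2}.$$

The arithmetic–geometric mean inequality gives $2qz+q^4/z^2\ge3q^2$, that is, $W(z)\ge|1-qz|$. Also $W(z)\ge1$ for $z\ge2$.

Let $\phi$ satisfy Assumption III.1 and equal $x$ on $[0,1]$. If $\nu_i\le1$, then $\psi(\nu_i)/\zeta=z_i$. Otherwise $z_i>2$ and $0\le\psi(\nu_i)/\zeta\le z_i$. In both situations $|1-q\psi(\nu_i)/\zeta|\le W(z_i)$. Therefore

$$\frac q\zeta\sum_i\mu_i\psi(\nu_i)\ge1-\sum_i|\mu_i|W(z_i)\ge0 .$$

By (6), $\Phi(M'+\zeta\mathbf y\mathbf v^*)$ is nondecreasing for $\zeta\in[0,1/2]$. Letting $\phi$ tend pointwise to $\min\{x,1\}$ settles this case.

*Case 2: $\zeta>1/2$.* In this case, write $\nu_1\ge\dots\ge\nu_d>0$ for the nonzero singular values of $X$, and $\sigma_1\ge\dots\ge\sigma_d=0$ for the first $d$ singular values of $M'$, which has rank $d-1$. Let $c_1\ge c$ and $c_2\ge s$ be the two distances in (7). Computing Gram determinants gives

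$$\prod_{i\le d}\nu_i=\zeta c_1c_2\prod_{i<d}\sigma_i,\qquad\prod_{i<d}\sigma_i\big((\mathrm{Id}-\mathbf y\mathbf y^*)M'\big)=c_1\prod_{i<d}\sigma_i. \tag{15}$$

By Lemma II.1(2), the open intervals between $\sigma_i$ and $\nu_i$ are disjoint. Let $E_+$ be the union of those with $\nu_i>\sigma_i$, and $E_-$ the union of the others. Put

$$g=|E_+\cap(0,1)|,\qquad\ell=|E_-\cap(0,1)|,\qquad u=|E_+\cap(1,\infty)|.$$

We must show $g\ge\ell$. Mirsky's inequality gives $u\le\zeta-\ell$.

Since $(\mathrm{Id}-\mathbf y\mathbf y^*)M'=(\mathrm{Id}-\mathbf y\mathbf y^*)X$, the $i$-th singular value of this matrix is at most $\min\{\sigma_i,\nu_i\}$. The second identity in (15) and the monotonicity of $1/x$ give

$$c\le\prod_{\nu_i<\sigma_i}\frac{\nu_i}{\sigma_i}=\exp\Big(-\int_{E_-}\frac{dx}x\Big)\le1-\ell. \tag{16}$$

Let $\nu_0=\min\{\nu_d,1\}$, so that $(0,\nu_0)\subseteq E_+$. Again by monotonicity,

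$$\int_{E_+\cap(\nu_0,1)}\frac{dx}x\le\log\frac g{\nu_0},\qquad\int_{E_+\cap(1,\infty)}\frac{dx}x\le\log(1+u).$$

The first identity in (15) now yields

$$\zeta cs\le\nu_0\exp\Big(\int_{E_+\cap(\nu_0,\infty)}\frac{dx}x-\int_{E_-}\frac{dx}x\Big)\le g(1+u)(1-\ell).$$

Suppose $g<\ell$. The function $\ell(1-\ell)(1-\ell+\zeta)$ increases on $[0,1/3]$, and $\ell\le1-c<1/3$ by (16). Hence $\zeta cs<(1-c)c(c+\zeta)$. Since $\zeta>1/2$, this implies $s<(1-c)(1+2c)$. Squaring and dividing by $1-c$ gives $1+c<1+3c-4c^3$. This means $c^2<1/2$, a contradiction. So (3) holds.

*Consequences.* On any finite set, a concave nondecreasing function $\varphi$ with $\varphi(0)=0$ agrees with a nonnegative combination of the functions $\min\{x,t\}$. Hence (3) holds with $\varphi$ in place of $\min\{\cdot,t\}$. Taking $\varphi=\phi$ shows that $\mathcal M$ solves (1).

Next take $\varphi=\min\{\rho,t\}$. For a nonincreasing nonnegative sequence $(z_i)$,

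$$\sum_{i>m}z_i=\max_{t\ge0}\Big\{\sum_i\min\{z_i,t\}-mt\Big\}.$$

Thus $\mathcal M$ minimizes every tail sum $\sum_{i>m}\rho(\sigma_i^k)$ over the feasible set. The double weighted function is a nonnegative combination of these tail sums.

For sharpness, take the tensor of Appendix A with $\xi>1$, $\theta=1$ and $\phi(x)=x$. Then $h'(0)=1-\xi<0$, so $\mathcal M$ does not minimize TNN. ∎

## Appendix C. Proof of Theorem III.3

Suppose the claim fails. Then there is a sequence $\epsilon\to0$, with admissible $\lambda$ and $\mathcal W$, and stationary points $\mathcal X$ of $F$ satisfying $\|\mathcal X-\mathcal M\|>\delta$. We suppress the sequence index.

Since $\rho_\epsilon'\le\epsilon^{-1/3}$, the penalty $R_\epsilon$ is Lipschitz with constant $C/\epsilon$, where $C$ depends only on the dimensions. Stationarity gives $\mathcal G\in\partial R_\epsilon(\mathcal X)$ with

$$\lambda\mathcal G+2P_\Omega(\mathcal X-\mathcal M-\mathcal W)=0,\qquad\|\mathcal G\|\le C/\epsilon .$$

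In particular, $\mathcal G$ vanishes on the hole. Write $\mathcal X=\mathcal M+\mathcal E+\mathcal Z$, with $\mathcal E$ supported in $\Omega$ and $\mathcal Z$ supported in the hole. Then

$$\|\mathcal E\|\le\|\mathcal W\|+\lambda\|\mathcal G\|/2=O(\epsilon^2).$$

For $\boldsymbol\epsilon\in[0,1]^3$, let $D_{\boldsymbol\epsilon}$ be the function (10) when the three layers, from inner to outer, have these smoothing parameters. The proof of (12) applies equally to the unconstrained function $R_\epsilon$. Together with (9), it gives

$$D_{(\epsilon,\epsilon,\epsilon)}(\mathcal X)=\langle\mathcal G,\mathcal P*\mathcal E+\mathcal Z\rangle=\langle\mathcal G,\mathcal P*\mathcal E\rangle=O(\epsilon).$$

Let $\theta=\max\{1,\|\mathcal X\|\}$. The identity $\rho_\epsilon(\theta x)=\theta^{2/3}\rho_{\epsilon/\theta}(x)$ implies

$$D_{\boldsymbol\epsilon'}(\mathcal X/\theta)=\theta^{-8/27}D_{(\epsilon,\epsilon,\epsilon)}(\mathcal X)\to0,\qquad\boldsymbol\epsilon'=\epsilon\,(\theta^{-1},\theta^{-2/3},\theta^{-4/9})\to\mathbf 0 .$$

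The function $D_{\boldsymbol\epsilon}(\mathcal Y)$ is jointly continuous in $(\boldsymbol\epsilon,\mathcal Y)$. Indeed, $\rho_\epsilon(x)\le x^{2/3}$, so the bounds used in Appendix A at zero singular values and at zero slices are uniform in $\boldsymbol\epsilon$.

Along a subsequence, $1/\theta\to\tau\in[0,1]$ and $\mathcal X/\theta\to\tau\mathcal M+\mathcal Z_\infty$, with $\mathcal Z_\infty$ supported in the hole. If $\tau>0$, then $\|\mathcal Z_\infty\|\ge\tau\delta$. If $\tau=0$, then $\|\mathcal Z_\infty\|=1$. In either case,

$$\mathcal Z_\infty\ne0,\qquad D_{\mathbf 0}(\tau\mathcal M+\mathcal Z_\infty)=0 .$$

However, the hole index of $\tau\mathcal M$ is at most $\chi$, and $\mathcal P*(\tau\mathcal M)=0$. The proof of (11), with $\phi(x)=x^{4/9}$, therefore gives $D_{\mathbf 0}(\tau\mathcal M+\mathcal Z_\infty)>0$. This is a contradiction. ∎

## Appendix D. Proof of Theorem IV.1

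The rows of $\bar A^{(k)}$ are independent and identically distributed with covariance $n_3\mathrm{Id}$. By the law of large numbers, the Gram matrices of $\bar A^{(k)}(I,:)$ and $\bar A^{(k)}(I^c,:)$, divided by $nn_3$, converge in probability to $\kappa\,\mathrm{Id}$ and $(1-\kappa)\mathrm{Id}$. The same holds for the columns of $\bar B^{(k)}$. Hence $a_k,b_k\to\kappa$ and $\chi\to\xi:=\kappa/(1-\kappa)$. Part (i) follows from Theorem III.1.

For (ii), we have $\xi>\chi_p$. The hole consists of whole tubes, so (1) separates over conjugate pairs of Fourier slices. It suffices to find a false local minimizer for the real slice $k=1$ and to choose global minimizers for the other slices.

Apply orthogonal changes of basis within $I$, $I^c$, $J$ and $J^c$, taken from the polar decompositions of the four factor blocks. After division by $(1-\kappa)nn_3$, the first slice becomes a $2r\times2r$ matrix $M_n$ padded with zeros. In probability,

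$$M_n\to M_\infty=N(\xi)\otimes\mathrm{Id}_r .$$

For $Z\in\mathbb R^{r\times r}$, put $g_n(Z)=S_p\big(M_n-\operatorname{diag}(0,Z)\big)$, and define $g_\infty$ likewise. Lemma II.1(4) gives

$$\sup_Z|g_n(Z)-g_\infty(Z)|\le S_p(M_n-M_\infty)\to0 .$$

Let $h_0(\zeta)=S_p(N(\xi-\zeta))$. By the proof of Theorem III.1(ii) and homogeneity, $h_0'(\zeta_1)<0$ for some $\zeta_1>0$. Let $\zeta_2$ minimize $h_0$ on $[\zeta_1,\infty)$, and put $\Delta=h_0(\zeta_1)-h_0(\zeta_2)>0$.

A complex Schur form of $Z$ shows that $M_\infty-\operatorname{diag}(0,Z)$ is unitarily equivalent to a block triangular matrix with diagonal blocks $N(\xi-\lambda_i(Z))$. Lemma II.1(5) and (14) give

$$g_\infty(Z)\ge\sum_{i=1}^rh_0(|\lambda_i(Z)|).$$

Consider the closed set $K=\{Z:\min_i|\lambda_i(Z)|\ge\zeta_1\}$. On its boundary, $g_\infty\ge rh_0(\zeta_2)+\Delta$. At $\zeta_2\mathrm{Id}\in K$, we have $g_\infty=rh_0(\zeta_2)$.

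Once $\sup|g_n-g_\infty|<\Delta/2$, the coercive function $g_n$ attains its minimum over $K$ at an interior point. This point is a nonzero local minimizer of $g_n$. By Lemma II.1(1), padding it with zeros gives a local minimizer for the whole first slice. ∎
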